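# Local Search for the TSP: How Close to Exact Is k-Opt?

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a traveling salesman problem with $n$ cities and arbitrary real costs, symmetric or not. We prove that a tour that cannot be improved by exchanging at most $k$ arcs is beaten by at most a fraction $(k/n)^{k/C}$ of all tours. Here $C$ is an absolute constant and $C\le k\le n/2$. For $k\le n^{1-\epsilon}$ and large $n$, the exponent is best possible up to a factor that depends only on $\epsilon$. We also prove that, for asymmetric costs, a cost-independent neighborhood whose local optima are beaten by at most $R\ge1$ tours must contain at least $(n-3)!/R$ tours.

## 1 Introduction

How many feasible solutions can be better than a local optimum? Call this number the *rank* of the local optimum. A neighborhood is exact if the rank is always zero. Orlin, Punnen and Schulz [10] called a neighborhood near exact if the rank is polynomially bounded. They showed that local optima of 0/1-integer programs are easy to find when such a neighborhood can be searched efficiently, and they remarked that the traveling salesman problem (TSP) is unlikely to have one. This leaves open how close to exact the standard neighborhoods of the TSP are. We answer this question for the $k$-opt neighborhood, over a wide range of $k$.

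With arbitrary costs, a $k$-optimal tour can be more expensive than the optimum by any factor, even for $k$ proportional to $n$ [11]. Rank remains meaningful in this setting, and its study is known as domination analysis [3]. Punnen, Margot and Kabadi [12] proved that, for symmetric costs, 2-opt, 3-opt and the Lin–Kernighan heuristic return a tour that is no worse than a fraction $1/(n-1)$ of all tours. The pairing of tours that Monnot et al. [9] use in their analysis of symmetric 2-opt raises this fraction to $1/2$. Among other polynomial-time algorithms, work of Gutin and Yeo [4] and of Kühn and Osthus [7] gives $1/2-o(1)$ for arbitrary asymmetric costs. Kühn, Osthus and Patel [8] obtained $1-n^{-1/29}$ for symmetric costs in $\{0,1\}$.

We show that, for arbitrary costs and $C\le k\le n/2$, *every* $k$-optimal tour is no worse than a fraction
$$1-(k/n)^{k/C}$$
of all tours. The fraction of cheaper tours is therefore below any prescribed inverse polynomial once $k$ is a large enough constant, and it is exponentially small when $k$ is proportional to $n$. Together with our examples, this determines the worst-case fraction as $n^{-\Theta(k)}$ for $C\le k\le n^{1-\epsilon}$, with $\epsilon>0$ fixed and $n$ large. The statement holds for both the symmetric and the asymmetric problem. We do not determine the constant in the exponent, and our bounds do not match when $k=n^{1-o(1)}$.

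We then ask whether another neighborhood could do much better. Savage, Weiner and Bagchi [13] showed that exact neighborhoods for the TSP have superexponential size. For the asymmetric problem we extend this to a tradeoff: size times rank is at least $(n-3)!$. Hence no cost-independent neighborhood of $n^k$ tours can guarantee a fraction below $n^{-k-2}$, and a near-exact one must contain an inverse polynomial fraction of all tours.

Finally, $k$-opt may need exponentially many steps to terminate [1], and finding a $k$-optimal tour is PLS-complete for large constant $k$ [6]. The unit increment method of [10] nevertheless reaches the rank guarantee of a local optimum in polynomially many steps. This holds for every 0/1-integer program.

Section 2 states the main theorem and describes large families of tours. Section 3 derives the consequences of local optimality and completes the proof. Section 4 contains the lower bounds, and Sect. 5 deals with running time.

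## 2 Local Optimality versus Rank

A *tour* is the arc set of a directed Hamiltonian cycle on $n$ cities. Arcs have real costs $c$. A tour $T$ is *$k$-optimal* if $c(T)\le c(T')$ for every tour $T'$ with $|T\setminus T'|\le k$. Its rank is the number of tours $T'$ with $c(T')<c(T)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for $C\le k\le n/2$ and arbitrary real costs, every $k$-optimal tour has rank at most $(k/n)^{k/C}(n-1)!$.*

The theorem covers the symmetric problem. If an undirected tour is $k$-optimal in the usual sense, then both of its orientations are $k$-optimal in ours. The fraction of cheaper tours is the same in the two settings.

The idea of the proof is this. Suppose that many tours are cheaper than $T$, and choose one of them at random. At most cities its next and previous stops are nearly uniform. On this part of the instance, exchanges of constant size show that $T$ wins by a definite margin. The remaining cities seldom lie close together on the random tour. Those that do can be handled by a single exchange of at most $k$ arcs, and the others by exchanges of constant size. The margin pays for all errors.

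In this section and the next, $\eta>0$ is a sufficiently small absolute constant, $\delta:=\eta^2$, and $C$ is sufficiently large in terms of $\eta$. Note that $n\ge 2C$ is then large as well. Constants hidden in $O(\cdot)$ depend on neither $\eta$ nor $C$. Distance between distributions means total variation distance.

We use the following inequality of Chatterjee [2, Proposition 1.1]. If $a_{ij}\in[0,1]$, $\pi$ is a uniformly random permutation, and $X=\sum_i a_{i\pi(i)}$, then
$$\Pr(|X-\mathbb EX|\ge \lambda)\le 2\exp\left(-\frac{\lambda^2}{4\,\mathbb EX+2\lambda}\right)\qquad(\lambda>0). \tag{1}$$
It gives a version of the familiar principle that conditioning on an event that is not too rare biases only a few coordinates.

**Lemma 2.** *Let $\pi$ be a random permutation of $n$ elements that takes each value with probability at most $e^\Lambda/n!$. Then $\pi(i)$ is within distance $\delta$ of uniform for all but at most $20\delta^{-2}(\Lambda+\ln(4/\delta))$ elements $i$.*

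*Proof.* Suppose there are $r\ge1$ exceptions. For each exception $i$, choose a set $A_i$ with $\Pr(\pi(i)\in A_i)>|A_i|/n+\delta$. Let $X$ count the exceptions with $\pi(i)\in A_i$, and let $\mu:=\sum_i|A_i|/n\le r$.

Since $\mathbb EX>\mu+\delta r$ and $X\le r$, the event $X\ge\mu+\delta r/2$ has probability at least $\delta/2$. For a uniform permutation it has probability at most $2e^{-\delta^2r/20}$, by (1). Hence $\delta/2\le 2e^{\Lambda-\delta^2r/20}$. □

For a tour $T'$ with successor map $\pi$, the *companions* of a city $v$ are $\pi(v)$, $\pi^{-1}(v)$, $\pi^2(v)$ and $\pi^{-2}(v)$.

**Lemma 3.** *Let $C\le k\le n/2$, let $T$ be a tour, and let $\mathcal B$ be a family of more than $(k/n)^{k/C}(n-1)!$ tours. One can divide the cities into regular and irregular ones and choose a nonempty subfamily $\mathcal B'\subseteq\mathcal B$ with the following properties. Here $Z$ consists of the irregular cities and their neighbors on $T$.*

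*(a) $|Z|\le\delta n$.*

*(b) On a uniformly random tour of $\mathcal B'$, each of the four companions of a regular city is within distance $2\delta$ of uniform.*

*(c) On every tour of $\mathcal B'$, at most $5\delta k$ cities of $Z$ have a companion in $Z$.*

*Proof.* Put $\ell:=k\ln(n/k)$, so that $C\ln2\le\ell\le n$. Let $\pi$ be the successor map of a uniformly random tour of $\mathcal B$. Call a city irregular if one of its companions is at distance more than $\delta$ from uniform.

A tour is determined by $\pi^2$ and the successor of one fixed city. Lemma 2 therefore applies to each of $\pi^{\pm1},\pi^{\pm2}$ with $\Lambda=\ell/C+2\ln n$. It gives
$$d:=|Z|\le 240\,\delta^{-2}\bigl(\ell/C+2\ln n+\ln(4/\delta)\bigr).$$
Since $n\ge2k$, we have $\ln n\le \ell\,(1+\log_2k)/k$. Thus $d\le\delta\ell$ for large $C$, which proves (a).

Now generate a uniformly random tour among all $(n-1)!$ tours as follows. Start with a random tour on the cities outside $Z$. Insert the cities of $Z$ one at a time, each into a uniformly random arc. Call an insertion *close* if the new city has a companion in $Z$ at that moment. Whatever happened before, this has probability at most $4d/(n-d)\le 8d/n$. With $f:=\lceil\delta k\rceil$, the probability of $f$ or more close insertions is at most
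$$\binom df\Bigl(\frac{8d}n\Bigr)^f\le\Bigl(8e\delta\,\frac kn\ln^2\frac nk\Bigr)^f\le\Bigl(\frac kn\Bigr)^{f/2}\le e^{-\delta\ell/2}\le\delta e^{-\ell/C}.$$
Here we used $\sqrt x\,\ln^2x\le3$ for $0<x\le1$.

Insertions never bring two cities closer together. So if two cities of $Z$ are companions at the end, the later of their two insertions was close. With fewer than $f$ close insertions, at most $5\delta k$ cities of $Z$ therefore have a companion in $Z$.

It follows that at most a fraction $\delta$ of $\mathcal B$ violates (c). Delete these tours to obtain $\mathcal B'$. This changes every distribution by at most $\delta$, which proves (b). □

## 3 Small Exchanges and Average Costs

Let $T$ be $k$-optimal, and let $Z$ and $\mathcal B'$ have properties (a)–(c). About $k$ and $n$, the arguments below use only that $15\le k\le n/2$ and that $n$ is large. From now on $T'$ is a uniformly random tour of $\mathcal B'$. We will show that $\mathbb E\,c(T')\ge c(T)$.

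Each city has two *ports*, an entrance and an exit. An arc uses the exit of its tail and the entrance of its head. Call an arc of $T$ *dirty* if it has an irregular end, and *clean* otherwise. Each port inherits the label of the arc of $T$ that uses it. Let $D$ be the set of dirty arcs. The set of their ends is $Z$.

Deleting the clean arcs splits $T$ into $m\ge(1-\delta)n$ paths, called *blocks*. Number the blocks along $T$ modulo $m$. For $i\ne j$, write $(i,j)$ for the arc from the last city of block $i$ to the first city of block $j$. The clean arcs are then $e_i:=(i,i+1)$. The first and last cities of every block are regular.

Call an arc *special* if it uses a dirty port or has both ends in $Z$. All other arcs are *ordinary*. They have the form $(i,j)$ with $i\neq j$. Let $y_{ij}$ be the probability that $(i,j)\in T'$ if this arc is ordinary, and let $y_{ij}:=0$ otherwise. Define
$$G:=\{(i,j): y_{ij}\ge(1-\eta)/n\}.$$
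A distribution within distance $2\delta$ of uniform gives probability less than $(1-\eta)/n$ to at most $2\eta n$ cities. By (a) and (b),
$$G\text{ misses at most }2\eta n+\delta n\le3\eta m\text{ entries of each row and each column.} \tag{2}$$

Adding a constant to the costs of all arcs that use a given port changes all tour costs equally. We add constants at the clean ports so as to minimize $\sum_G|c(i,j)|$, and we keep the name $c$. The optimality conditions of this linear program give numbers $\sigma_{ij}\in[-1,1]$, for $(i,j)\in G$, such that
$$\sigma_{ij}\,c(i,j)=|c(i,j)|,\quad\text{and all row and column sums of }\sigma\text{ vanish.} \tag{3}$$

Put $t_i:=c(e_i)$ and
$$t:=\sum_it_i,\qquad M:=\frac1m\sum_Gc(i,j),\qquad S:=\frac1m\sum_G|c(i,j)|,\qquad H:=S+\sum_i|t_i|.$$
Thus $t$ is the cost of the clean part of $T$, and $M$ approximates the cost of the ordinary part of $T'$. All errors will be measured against $H$. To distribute $H$ over the clean arcs, let
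$$s_i:=\frac1m\sum_{j:(i,j)\in G}|c(i,j)|+\frac1m\sum_{j:(j,i+1)\in G}|c(j,i+1)|,\qquad h_i:=|t_i|+s_i+\frac Hm.$$
Then $\sum_ih_i\le3H$ and $|M|\le S$.

The next lemma completes a partial exchange to a tour at a controlled cost.

**Lemma 4.** *Remove from $T$ a set $D'$ of dirty arcs and the clean arcs $e_i$, $i\in I$, where $3(|D'|+|I|)\le\min\{k,n/20\}$. Add a set $Q$ of arcs that use only the freed ports. Suppose that the result is a system of disjoint paths, single cities allowed, in which every dirty port is used. Then*
$$c(Q)\ge c(D')-O\Bigl(\sum_{i\in I}h_i\Bigr).$$

*Proof.* Every unused port belongs to an arc $e_i$ with $i\in I$. We can therefore join the paths into one cycle by at most $|I|$ provisional links, to which we assign no cost. We eliminate these links one at a time.

Suppose a link leads from $u$ to $v$, using the exit port of $e_i$ and the entrance port of $e_j$. Choose two clean arcs $e_a,e_b$ that have not been removed so far. Name them so that $e_a$ comes first on the current cycle, starting from $v$. Replace the link, $e_a$ and $e_b$ by the arcs

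- from $u$ to the head of $e_a$,
- from the tail of $e_b$ to $v$, and
- from the tail of $e_a$ to the head of $e_b$.

The result is again a single cycle through all cities.

The whole process removes at most $|D'|+3|I|\le n/20$ arcs of $T$, so at least $0.9m$ clean arcs are always available. By (2), at most $9\eta m^2$ pairs $\{a,b\}$ produce an arc outside $G$. At least $m^2/4$ pairs remain. The average increase in cost over these pairs is at most
$$\frac4{m^2}\Bigl(m^2s_i+m^2s_j+mS+m\sum_a|t_a|\Bigr)=4\Bigl(s_i+s_j+\frac Hm\Bigr).$$
Choose a pair that does no worse than this.

Each index of $I$ occurs at most once as $i$ and at most once as $j$. The final tour therefore costs at most $c(T)+c(Q)-c(D')+O(\sum_{i\in I}h_i)$. It lacks at most $k$ arcs of $T$, so it costs at least $c(T)$. □

Apply Lemma 4 with $D'=\emptyset$, $I=\{i-1,i,j-1\}$ and $Q=\{(i,j)\}$, where $i\ne j$. No cycle arises, because the entrance of block $i$ stays unused. We obtain $c(i,j)\ge-O(h_{i-1}+h_i+h_{j-1})$. Consequently, every nonnegative matrix $z$ with zero diagonal and with row and column sums $O(\eta)$ satisfies
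$$\sum_{i\ne j}z_{ij}\,c(i,j)\ge-O(\eta)H. \tag{4}$$

We can now establish the margin.

**Lemma 5.** *There is an absolute constant $\kappa>0$, independent of $\eta$, such that $M-t\ge\kappa H$.*

*Proof.* Write $t^-:=\max\{-t,0\}$. We prove the two estimates
$$H=O(S+t^-), \tag{5}$$
$$S\le7(M-t)+O(\eta)H. \tag{6}$$

For (5), take three clean arcs $e_a,e_b,e_g$ in this cyclic order. Replacing them by $(a,b+1)$, $(b,g+1)$ and $(g,a+1)$ gives a tour. Call the triple good if the three new arcs lie in $G$. By local optimality, $t_a+t_b+t_g$ is at most the sum of their absolute costs.

Let $J:=\{i:t_i>0\}$. Sum these inequalities over all $i\in J$ and all good triples containing $i$. An arc of $G$ arises from at most $m$ triples, and a triple is counted at most three times. The right-hand sides thus total at most $3m^2S$.

By (2), each index lies in at most $9\eta m^2$ triples that are not good. Including those triples changes the sum of the left-hand sides by at most $27\eta m^2H$. With them included, the sum can be evaluated exactly, and we get
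$$\binom{m-2}2\sum_{i\in J}t_i+(m-2)|J|\,t\le3m^2S+27\eta m^2H.$$
Hence $\sum_{i\in J}t_i=O(S+t^-+\eta H)$. Since $H=S+2\sum_{i\in J}t_i-t$ and $\eta$ is small, (5) follows.

For (6), let $x_{uv}:=1-\sigma_{uv}$ on $G$ and $x_{uv}:=0$ elsewhere. By (2) and (3), we have $0\le x_{uv}\le2$, the row and column sums of $x$ lie between $(1-3\eta)m$ and $m$, and
$$\frac1m\sum_Gx_{uv}\,c(u,v)=M-S.$$

Given blocks $u,v,w$, swap block $u$ with block $w$, and block $v$ with block $w+1$. This removes
$$e_{u-1},\ e_u,\ e_{v-1},\ e_v,\ e_{w-1},\ e_w,\ e_{w+1}.$$
If these seven arcs are distinct, the arcs added are $(u,v)$ and the six auxiliary arcs
$$(w-1,u),\ (v,w+2),\ (u-1,w),\ (w,u+1),\ (v-1,w+1),\ (w+1,v+1).$$
Give $(u,v,w)$ the weight $x_{uv}/m^2$ if the removed arcs are distinct and all auxiliary arcs lie in $G$. Give it weight zero otherwise.

Fix the value of any one of $u,v,w$. By (2), the two conditions exclude at most $18\eta m^2+O(m)$ values of the other two. The total weight with this value fixed therefore lies between $1-O(\eta)$ and $1$. In particular, each of the seven types of removed arc has weighted cost at least $t-O(\eta)H$.

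For each of the seven types of added arc, consider the matrix that records the total weight with which each arc is added. Its row and column sums are at least $1-O(\eta)$. For the type $(u,v)$ it is bounded entrywise by $x/m$. For an auxiliary type it is bounded by the matrix that equals $1/m$ on $G$ and zero elsewhere. Both bounding matrices have row and column sums at most $1$, so (4) applies to the difference. The weighted cost is thus at most $M-S+O(\eta)H$ for the type $(u,v)$, and at most $M+O(\eta)H$ for each auxiliary type.

None of these exchanges improves $T$. Therefore $7t\le7M-S+O(\eta)H$, which is (6).

Finally, let $\gamma:=M-t$. Since $-t\le\gamma+S$, inequality (6) gives $S+t^-\le15\max\{\gamma,0\}+O(\eta)H$. By (5), and because $\eta$ is small, $H=O(\max\{\gamma,0\})$. This proves the lemma if $H>0$. If $H=0$, then $M=t=0$. □

It remains to deal with the special arcs. This is the only step that needs exchanges of more than 15 arcs.

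**Lemma 6.** *The expected total cost of the special arcs of $T'$ is at least $c(D)-O(\delta)H$.*

*Proof.* Fix $T'\in\mathcal B'$. Let $U$ be the set of cities that have a companion in $Z$, and let $W:=U\cap Z$. By (c), $|W|\le5\delta k$. Let $D_0$ consist of the dirty arcs with an end in $W$.

We split the dirty arcs of $T$ and the special arcs of $T'$ into groups $(D',Q)$.

- Each $e\in D\setminus D_0$ forms a *small group* with the two arcs of $T'$ that use its ports. The ends of $e$ are not in $W$, so the other ends of these two arcs lie outside $Z$. Hence the small groups are disjoint.
- The *large group* consists of $D_0$ and the set $Q_0$ of all remaining special arcs of $T'$. An arc of $Q_0$ has both ends in $W$ or uses a port of an arc in $D_0$. Thus $|D_0|\le2|W|$ and $|Q_0|\le5|W|$. We omit this group if $W=\emptyset$.

For each group, let $I$ index the clean arcs incident with those ends of arcs of $Q$ that lie in $U$. We verify the hypotheses of Lemma 4. In all cases the ports of $D'$ are used by $Q$.

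**Case 1: a small group.** Here $D'=\{(z,z')\}$ and $Q=\{(z,v),(v',z')\}$, where $z,z',v,v'$ are cities and $v,v'\in U\setminus Z$. All arcs of $T$ at $v$ and $v'$ are removed, so $Q$ uses only freed ports. At most five arcs are removed in total. A cycle would require $v=v'$ and would have to follow $T$ from $z'$ to $z$. That path has been cut at $v$.

**Case 2: the large group.** At most $|D_0|+4|Q_0|\le110\delta k\le k/30$ arcs are removed, which meets the size condition. Every end of an arc of $Q_0$ that lies in $U$ has lost both of its arcs of $T$: the clean ones through $I$, and the dirty ones through $D_0$. If an end is not in $U$, then the other end is outside $Z$. The arc is then special because it uses, at the first end, a port of an arc in $D_0$. So $Q_0$ uses only freed ports.

Suppose that a cycle arises. It contains an arc of $Q_0$. Any such arc has an end $z\in Z$, and its other end $v$ therefore lies in $U$. We claim that $z\in U$ as well. This is clear if $v\in Z$. Otherwise, the second arc of the cycle at $v$ also belongs to $Q_0$, and it joins $v$ to another city of $Z$. That city is a companion of $z$, which proves the claim.

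Both ends of every arc of $Q_0$ on the cycle have thus lost their arcs of $T$. The cycle then lies entirely in $Q_0$. This is impossible, since $Q_0$ is a proper subset of the tour $T'$.

Now apply Lemma 4 to every group and add the inequalities. An index $i$ belongs to the sets $I$ of at most four groups, because at most four arcs of $T'$ meet $e_i$. It belongs to none unless an end of $e_i$ lies in $U$. Both ends are regular, so by (a) and (b) each lies in $U$ with probability at most $4(2\delta+\delta)$. The expected total error is therefore $O(\delta)\sum_ih_i=O(\delta)H$. □

*Proof of Theorem 1.* Let $\mathcal B$ be the family of tours cheaper than the $k$-optimal tour $T$. Suppose that it is larger than claimed, and take $Z$ and $\mathcal B'$ from Lemma 3.

Subtract $(1-\eta)/n$ from $y_{ij}$ for every $(i,j)\in G$. The resulting matrix is nonnegative, and by (2) its row and column sums are $O(\eta)$. By (4), the ordinary arcs of $T'$ have expected cost at least
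$$(1-\eta)\frac mnM-O(\eta)H\ge M-O(\eta)H.$$
Since $c(T)=t+c(D)$, Lemmas 5 and 6 give
$$\mathbb E\,c(T')-c(T)\ge M-t-O(\eta)H\ge(\kappa-O(\eta))H\ge0.$$
But every tour of $\mathcal B'$ is cheaper than $T$, a contradiction. □

The constant $C$ produced by this proof is large, but the effect begins at a small value of $k$.

**Corollary 7.** *For arbitrary real costs, a 15-optimal tour is beaten by a fraction $O((\log n)^2/n)$ of all tours.*

*Proof.* Suppose that $n$ is large and the fraction exceeds $K(\ln n)^2/n$, for a large constant $K$. In the proof of Lemma 3 we may take $\Lambda=3\ln n$. Then $|Z|\le K'\ln n$, where $K'$ depends only on $\delta$. The probability of any close insertion is at most $8|Z|^2/n\le\delta K(\ln n)^2/n$. So (a)–(c) hold for the subfamily in which no city of $Z$ has a companion in $Z$. The rest of the proof applies with $k=15$. □

## 4 Neighborhood Size and Near-Exactness

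A *neighborhood function* assigns to each tour $T$ a set $N(T)$ of tours, independently of the costs. By convention $T\in N(T)$.

**Theorem 8.** *Consider the asymmetric problem with $n\ge5$ cities.*

*(i) If $R\ge1$ and, for all costs, every local optimum of $N$ has rank at most $R$, then $|N(T)|\ge(n-3)!/R$ for every tour $T$.*

*(ii) For $1\le k\le n-4$, there are costs for which some $k$-optimal tour has rank $(n-k-2)!$. This is at least a fraction $n^{-k-1}$ of all tours.*

*Proof.* Number the cities along $T$ modulo $n$, and let $2\le p\le n-3$. For distinct cities $i_1=1,i_2,\dots,i_p$, set $i_{p+1}:=i_1$ and
$$F:=\{(i_r,\,i_{r+1}+1):r=1,\dots,p\}.$$
This set is disjoint from $T$. Call the sequence *admissible* if $F$ contains no loop or cycle. In that case $F$ consists of disjoint paths, and exactly $(n-p-1)!$ tours contain it.

For an admissible sequence, give cost $-1$ to the arcs of $F$. Give cost $n$ to all arcs outside $T\cup F$ that leave one of $i_1,\dots,i_p$, and cost $0$ to all other arcs. A tour cheaper than $T$ has no arc of cost $n$, and it contains some arc $(i_r,i_{r+1}+1)$. It then avoids $(i_{r+1},i_{r+1}+1)$, so it contains the next arc of $F$. Thus the tours cheaper than $T$ are exactly those that contain $F$.

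To count admissible sequences, choose the cities in order. After $i_1,\dots,i_r$ are chosen, we require that the first $r-1$ arcs form disjoint paths, single cities included, and that the path starting at $i_1+1$ does not end at $i_r$. Both conditions hold for $r=1$. They persist provided that

- $i_{r+1}+1$ is not the first city of the path ending at $i_r$, and
- $i_{r+1}$ is not the last city of the path starting at $i_1+1$.

This leaves at least $n-r-2$ choices for $i_{r+1}$. The final arc closes no cycle. There are therefore at least $(n-3)!/(n-p-2)!$ admissible sequences. Taking $p=k+1$ proves (ii).

For (i), we may assume $R<(n-3)!$. Choose $p$ with $(n-p-2)!\le R<(n-p-1)!$. Every admissible set $F$ must be contained in a tour of $N(T)$, since otherwise $T$ would be a local optimum of rank greater than $R$. A tour contains the set $F$ of at most one sequence, because it determines $i_{r+1}$ from $i_r$. Hence $|N(T)|\ge(n-3)!/(n-p-2)!\ge(n-3)!/R$. □

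Part (i) is tight up to a polynomial factor. Every finite point set in $\mathbb R^d$ has an $\epsilon$-net of size $O((d/\epsilon)\log(d/\epsilon))$ for open halfspaces [5]. With $\epsilon=R/(n-1)!$, such a net for the incidence vectors of tours can serve as a common neighborhood of all tours.

The bound in (ii) has a symmetric counterpart.

**Theorem 9.** *For $k\ge2$ and $n\ge4(k+1)$, there are symmetric costs and an undirected $k$-optimal tour that is beaten by at least a fraction $n^{-3(k+1)}$ of all undirected tours.*

*Proof.* Let $p:=k+1$, and choose disjoint subpaths $a_i'a_ib_ib_i'$ of a tour $T$, with indices modulo $p$. Give cost $-n$ to the edges $a_i'a_i$ and $b_ib_i'$, cost $0$ to $a_ib_i$, and cost $-1$ to $a_ib_{i+1}$. Give cost $n$ to all other edges at the cities $a_i$, and cost $0$ to the rest.

A tour cheaper than $T$ contains all edges of cost $-n$, no edge of cost $n$, and some edge $a_ib_{i+1}$. As above, it then contains all of the latter edges and lacks all $p$ edges $a_ib_i$. So $T$ is $k$-optimal. It is beaten by the $2^{p-1}(n-3p-1)!$ tours that contain all paths $a_i'a_ib_{i+1}b_{i+1}'$, out of $(n-1)!/2$ tours in total. □

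## 5 Unit Increments and Running Time

Let $X\subseteq\{0,1\}^d$ have a cost-independent neighborhood function. A *local augmentation oracle* takes a solution and an objective function vector. It returns a better neighbor or reports that none exists. Let $c$ have nonnegative integer entries of $\alpha$ bits. The following algorithm is the unit increment scheme of [10], with each increment answered by a single oracle call.

**Algorithm Rank**

```
begin
  let x be the given feasible solution, and set c* := 0
  for b = 1 to α do
    c* := 2c*
    for each j such that the b-th leading bit of c_j is 1 do
      c*_j := c*_j + 1
      call the oracle with x and c*
      if it returns a better neighbor then replace x by that neighbor
    endfor
  endfor
  output x
end
```

**Theorem 10.** *Suppose that, for every linear objective function, every local optimum has rank at most $R<|X|$. Then Algorithm Rank finds a solution of rank at most $R$ with at most $d\alpha$ oracle calls. Moreover, local search that always moves to a best neighbor reaches rank at most $R$ within $O(\Delta(\alpha+\log d))$ steps, where $\Delta$ is the largest Hamming distance in $X$.*

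*Proof.* Let $q(c)$ be the $(R+1)$-st smallest objective function value, counted with multiplicity. A solution $x$ has rank at most $R$ if and only if $cx\le q(c)$. Also, $q(2c)=2q(c)$, and $q$ is nondecreasing in each coefficient.

We claim that the algorithm maintains $c^*x\le q(c^*)$. This holds initially and survives doubling. After a unit increment we have $c^*x\le q(c^*)+1$. If the oracle returns a better neighbor, the value drops by at least one. Otherwise $x$ is a local optimum, and the claim holds by assumption. At the end $c^*=c$.

For the second statement we use a distance penalty, as in geometric scaling [14]. Let $g\ge0$ be the gain of a best move from $x$. On 0/1-vectors, $x'\mapsto cx'+g\|x'-x\|_1$ is an affine function, and $x$ is a local optimum for it. Among the $R+1$ best solutions for $c$, some $x'$ therefore satisfies $cx'+g\|x'-x\|_1\ge cx$. It follows that $g\ge(cx-q(c))/\Delta$. The gap $cx-q(c)$ is an integer and is initially at most $d2^\alpha$. While it is positive, each step multiplies it by at most $1-1/\Delta$. □

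The solutions found need not be locally optimal, so there is no conflict with PLS-completeness. For tours we have $\Delta\le2n$, and Theorem 1 gives the following.

**Corollary 11.** *Let $C\le k\le n/2$, and let the arc costs be nonnegative integers of $\alpha$ bits. From any initial tour, $k$-opt with best improvement reaches a tour of rank at most $(k/n)^{k/C}(n-1)!$ within $O(n(\alpha+\log n))$ exchanges. For fixed $k$, this takes polynomial time.*
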